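\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An entropic Lyapunov analysis for making the gradient small under isotropically bounded noise}
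\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov analyses of stochastic gradient methods usually see the noise only through its variance. We give an analysis that also uses entropy. We apply it to finding a point with expected squared gradient norm at most $\eps^2$, for an $L$-smooth convex function on $\R^d$ and a starting point within distance $R$ of a minimizer. Let $\kappa=LR/\eps$. When the gradient noise is Gaussian with covariance $(\sigma^2/d)I$, a discretized stochastic accelerated gradient flow, run on a smoothed objective, needs
\[
O\Big(\frac{\sigma^2}{\eps^2}\log\kappa\,(\log\log\kappa)^2+\kappa\,\mathrm{polylog}\,\kappa\Big)
\]
oracle calls, with constants independent of $d$. The first term is optimal in every dimension up to the factor $(\log\log\kappa)^2$, whereas the known bound for recursive regularization carries three logarithms. The same first term holds for state-dependent, non-Gaussian noise with covariance at most $(\sigma^2/d)I$ and bounded fourth moment. The second term then depends on the dimension.
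\end{abstract}

\section{Introduction}

A small gradient is a natural goal in convex optimization, since it can be tested without knowing the optimal value. We consider the problem
\begin{equation}\label{eq:problem}
\text{find } \hat x\in\R^d \text{ such that } \E\|\nabla f(\hat x)\|^2\le\eps^2,
\end{equation}
where $f$ is convex and smooth, and is accessed through unbiased gradient estimates of variance at most $\sigma^2$. Estimating one gradient to accuracy $\eps$ takes about $\sigma^2/\eps^2$ samples. Solving~\eqref{eq:problem} takes more, because the method has to localize $\hat x$ across many length scales. Foster et al.~\cite{foster} showed that the overhead lies between $\log(1/\eps)$ and $\log^3(1/\eps)$.

\smallbreak
Stochastic gradient methods with momentum are commonly modeled by stochastic differential equations (SDEs) of the form
\begin{equation}\label{eq:sagf}
d\dot X_t+\beta_t\dot X_t\,dt+\tau_t\nabla f(X_t)\,dt=\tau_t\,\Sigma(X_t)^{1/2}dB_t,
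\end{equation}
with friction $\beta_t$, step size $\tau_t$ and noise covariance $\Sigma(x)\preccurlyeq\Sigma$. Moucer, Taylor and Bach~\cite{mtb} analyze such models in a systematic way. They obtain a quadratic Lyapunov function for the noiseless flow from a linear matrix inequality, and bound the It\^o term afterwards. This term stays outside their framework, and the matrix inequality $\Sigma(x)\preccurlyeq\Sigma$ enters their bounds only through $\Tr\,\Sigma$.

\smallbreak
In this work, we show that for isotropic noise the It\^o term can be almost entirely canceled. As a consequence, when $\Sigma=(\sigma^2/d)I$ and the noise has a bounded fourth moment, the overhead in~\eqref{eq:problem} is $(\log(1/\eps))^{1+o(1)}$ as $\eps\to0$.

\subsection{Lyapunov functions}

A quadratic Lyapunov function combines the gap $f(X_t)-f(x_\star)$ with a quadratic form in $(X_t-x_\star,\dot X_t)$. We change this template in two ways.
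\begin{itemize}
\item The minimizer $x_\star$ is replaced by a point $y$ close to the final iterate. In the quadratic form, $y$ enters through its conditional expectation given the past.
\item The differential entropy of the state is subtracted.
\end{itemize}
With geometrically decreasing step sizes, a bound on the It\^o term charges the full variance at every length scale. This is wasteful. In directions where $f$ confines the trajectory, the noise is later forgotten. In directions where $f$ is flat, the noise persists but does not change the gradient. Entropy accounts for the first effect, and the fluctuations of the conditional expectation of $y$ account for the second. Our main estimate (Theorem~\ref{thm:entropy}) shows that convexity leaves little room for any other behavior.

\subsection{Prior works}

Allen-Zhu~\cite{allenzhu} obtained the rate $\eps^{-2}$ for~\eqref{eq:problem}, up to logarithms, by recursive regularization. Foster et al.~\cite{foster} accelerated this method. With $\kappa=LR/\eps$, their bound is the sum of $O(\sqrt\kappa\log\kappa)$ and of $\sigma^2/\eps^2$ times the cube of a logarithm. They also proved the lower bound $\Omega(\sqrt\kappa+\sigma^2\eps^{-2}\log\kappa)$, whose second term comes from noisy binary search. Guarantees that are optimal up to logarithmic factors were then obtained for monotone problems~\cite{chenluo,leekim,jilanzhu}. These results assume only bounded variance, which is weaker than our assumptions. Areces, Duchi and Sommers~\cite{ads} use random tilts to find stationary points from sampled convex losses, which is a different access model.

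\smallbreak
Performance estimation~\cite{dt} was extended to stochastic methods in~\cite{taylorbach,rubbens}, and yields exact worst-case function values for stochastic gradient descent with short steps~\cite{grimmershen}. These bounded-variance analyses use the first two moments of the noise. Taking the last iterate as a reference point comes from deterministic gradient minimization~\cite{kimfessler,suh}. Free energy is a classical Lyapunov function for Langevin dynamics~\cite{jko}, and our scale-invariant version is in the spirit of Perelman's entropy~\cite{perelman}.

\smallbreak
Several components of our method are known. The smoothed objective, with an inner Langevin chain estimating its gradient, is the local entropy of Chaudhari et al.~\cite{entropysgd}. Randomized evaluation times for Hamiltonian dynamics appear in~\cite{bourabee}, and corrections for the covariance of gradient noise in~\cite{sghmc}. Our entropy estimate uses the relation between information and estimation error~\cite{gsv}, together with stochastic localization~\cite{eldan}.

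\subsection{Contributions and organization}

Our main result is Theorem~\ref{thm:main}. For Gaussian noise with covariance $(\sigma^2/d)I$, it solves~\eqref{eq:problem} with $O(\sigma^2\eps^{-2}\log\kappa\,(\log\log\kappa)^2+\kappa\,\mathrm{polylog}\,\kappa)$ calls, uniformly in the dimension. It also covers noise with covariance at most $(\sigma^2/d)I$ and bounded fourth moment, with a dimension-dependent second term. For fixed problem parameters, the first term dominates as $\eps\to0$, and Theorem~\ref{thm:lower} shows that it is optimal up to $(\log\log\kappa)^2$. The constants are very large, and the method is not meant for practical use.

\smallbreak
In Section~\ref{sec:lyap}, we derive the Lyapunov function in continuous time, define the discrete-time method and state its Lyapunov inequality. Section~\ref{sec:entropy} bounds the entropy of the output and deduces a convergence guarantee. In Section~\ref{sec:oracle}, we implement the method with the oracle and prove the upper and lower complexity bounds. Computations are deferred to the appendices.

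\subsection{Assumptions}

We write $\mathcal F_{0,L}$ for the class of convex functions on $\R^d$ with $L$-Lipschitz gradient. We are given $f\in\mathcal F_{0,L}$, a point $x_{\rm in}$ and $R>0$ such that
\begin{equation}\label{eq:init}
\text{some } \bar x \text{ satisfies } \|\bar x-x_{\rm in}\|\le R \text{ and } f(\bar x)-\inf f\le\eps R .
\end{equation}
This holds if a minimizer lies within distance $R$ of $x_{\rm in}$. It also holds with $R=D/\eps$ if $f(x_{\rm in})-\inf f\le D$. We set $\kappa=LR/\eps$ and assume $\kappa\ge32$.

A call to the oracle at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is drawn afresh from a law that depends only on $x$. We consider two noise models:
\begin{itemize}
\item[(G)] $\xi\sim\cN(0,\frac{\sigma^2}{d}I)$;
\item[(D)] $\E\xi=0$, $\E\xi\xi^\top\preccurlyeq\frac{\sigma^2}{d}I$ and $\E\|\xi\|^4\le\chi\sigma^4$, for some $\chi\ge1$.
\end{itemize}
Methods may be randomized, and they know $d,L,R,\sigma,\eps$ and $\chi$.

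We denote differential entropy by $\Ent$, mutual information by $\mathrm I$, and the quadratic Wasserstein distance by $W_2$. We write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. Matrices carry the Frobenius inner product. Optimal couplings are always chosen measurably~\cite[Corollary 5.22]{villani}.

\section{An entropic Lyapunov function for stochastic accelerated flows}\label{sec:lyap}

\subsection{The continuous-time model}\label{sec:formal}

We begin with a formal computation. It explains the method and is not used in the proofs. For a large number $m$, take $\tau_t=\tau_0e^{-t}$, $\beta_t=m+2$ and $\Sigma=2mI$ in~\eqref{eq:sagf}. With $P_t=\dot X_t/\tau_t$, the flow is
\[
dX_t=\tau_tP_t\,dt,\qquad dP_t=-\nabla f(X_t)\,dt-(m+1)P_t\,dt+\sqrt{2m}\,dB_t .
\]
Let $y$ be a function of the final state. Let $w_t=(\E[y\mid X_t,P_t]-X_t)/\tau_t$, and let $K_t$ be its Jacobian with respect to $P_t$. Consider
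\[
V_t=\E\Big[\frac{f(X_t)-f(y)}{\tau_t}+\frac12\|P_t\|^2-\ip{P_t}{w_t}-\frac m2\|w_t\|^2\Big],\qquad H_t=\Ent(X_t,P_t).
\]
It\^o's formula and the convexity inequality between $X_t$ and $y$ give
\[
\dot V_t\le-m\E\|P_t-w_t\|^2+m\E\big[d-2\Tr K_t-m\|K_t\|_F^2\big].
\]
The entropy satisfies $\dot H_t=-(m+1)d+m\mathcal I_t$, where $\mathcal I_t$ is the Fisher information in the momentum variable. Integration by parts gives $\mathcal I_t\ge 2\E[d-\Tr K_t]-\E\|P_t-w_t\|^2$. Therefore
\begin{equation}\label{eq:formal}
\dot V_t-\dot H_t\le d-\E\|mK_t\|_F^2 .
\end{equation}
The quantity $\|mK_t\|_F^2$ counts the directions in which noise injected at time $t$ survives until the end.

Two obstacles remain. First, the final entropy has to be bounded by the time integral of this count, which is done in Section~\ref{sec:entropy}. Second, $V_0-H_0+d\log\tau_0$ can be of order $d\log(L\tau_0)$, which would cost a second logarithm. We avoid this by running the flow on a smoothed objective.

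\subsection{Smoothing the objective}

For $\lambda,\theta>0$, let $r=\sqrt{\lambda\theta}$ and define
\begin{equation}\label{eq:F}
F(x)=-\theta\log\E_{z\sim\cN(0,I)}\,e^{-f(x+rz)/\theta},\qquad \delta=\frac{\theta d}{2}\log(1+L\lambda).
\end{equation}
This is a version of the Moreau envelope at temperature $\theta$.

\begin{lemma}\label{lem:smooth}
Let $f\in\mathcal F_{0,L}$. Then $F\in\mathcal F_{0,1/\lambda}$, and the following hold for all $x,y\in\R^d$:
\begin{itemize}
\item[(i)] $f(y)+\ip{\nabla f(y)}{x-y}-\frac\lambda2\|\nabla f(y)\|^2\le F(x)\le f(y)+\frac{\|x-y\|^2}{2\lambda}+\delta$;
\item[(ii)] $F(x)+\ip{\nabla F(x)}{y-x}+\frac\lambda2\|\nabla F(x)\|^2-\delta\le f(y)$;
\item[(iii)] if $t\ge1$ and $F^+$ has parameters $(\lambda/t,\theta/t)$, then $F^+(x)\le F(x)+(t-1)\frac\lambda2\|\nabla F(x)\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

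\subsection{A discrete-time method}

The method depends on an integer $m$ and on a step $h=m^{-q}$. The letter $C$ denotes absolute constants that do not depend on $q$, while $C_q$ may depend on $q$. We fix the integer $q$ large enough that $m^Ch^{1/2}\le m^{-5}$ for the finitely many constants $C$ that occur. We then assume $m\ge m_0$, where $m_0$ is a large enough constant. Set
\begin{equation}\label{eq:params}
N=\frac{2m}{h},\quad \Lambda=\frac{m^{31}}{h},\quad \tau_k=R\sqrt{\frac\Lambda d}\,e^{-kh},\quad \lambda_k=\frac{\tau_k}{\Lambda},\quad \theta_k=\frac{2\tau_k}{m^5},\quad \alpha=1-e^{-(m+2)h}.
\end{equation}
Let $F_k$ and $\delta_k$ be given by~\eqref{eq:F} with parameters $(\lambda_k,\theta_k)$. Until Section~\ref{sec:oracle}, we work with a function $f\in\mathcal F_{0,L}$ scaled so that
\begin{equation}\label{eq:scaling}
1+L\lambda_0\le e^m,\qquad f(\bar x)-\inf f\le\tau_0d\ \text{ for some } \bar x \text{ with } \|\bar x-x_{\rm in}\|\le R .
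\end{equation}
In particular, $\delta_k\le m^{-4}\tau_kd$ and $L\tau_N\le\Lambda e^{-m}\le m$.

\begin{definition}\label{def:est}
A \emph{nearly Gaussian estimator} takes $(k,u)$ as input and uses fresh randomness to return a vector that can be written, on an extended probability space, as
\[
\hat g=\nabla F_k(u)-\sqrt{2m/h}\,(Z+e)+b .
\]
Here the law of $(Z,e,b)$ depends only on $(k,u)$, and
\[
Z\sim\cN(0,I),\qquad \E e=0,\qquad \|e\|_{L^2}\le m^{-5}\sqrt d,\qquad \|b\|_{L^2}\le h\big(\sqrt d+\sqrt h\,\|\nabla F_k(u)\|\big).
\]
\end{definition}

We construct such an estimator in Section~\ref{sec:oracle}. The method starts from independent $x_0\sim\cN(x_{\rm in},\frac{R^2}{d}I)$ and $p_0\sim\cN(0,I)$. For $k=0,\dots,N-1$, it draws $U_k$ uniformly in $[0,1]$ and computes
\begin{equation}\label{eq:method}
\begin{aligned}
u_k&=x_k+U_kh\tau_kp_k, & p_k'&=p_k-\frac{h}{1-\alpha U_k}\,\hat g_k,\\
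x_{k+1}&=u_k+(1-U_k)h\tau_kp_k',\qquad & p_{k+1}&=e^{-(m+1)h}p_k',
\end{aligned}
\end{equation}
where $\hat g_k$ is the estimate at $(k,u_k)$. The output is $x_N$. Let $c=h/\alpha\in[\frac1{m+2},\frac1m]$. The factor $1-\alpha U_k$ is chosen so that $z_k=x_k+c\tau_kp_k$ satisfies
\begin{equation}\label{eq:z}
z_{k+1}=z_k-ch\tau_k\hat g_k .
\end{equation}

\subsection{The Lyapunov inequality}

Let $\cH_k$ be the history before step $k$, including the auxiliary variables of Definition~\ref{def:est}. We define
\[
y=z_N-\frac{\tau_N}{4m}\nabla f(x_N),\qquad w_k=\frac{\E[y\mid\cH_k]-x_k}{\tau_k},\qquad \Delta_k=\frac{\E[y\mid\cH_{k+1}]-\E[y\mid\cH_k]}{\tau_{k+1}} .
\]
The sequence $(x_k,p_k)$ is a Markov chain, so $w_k$ is a function of $(x_k,p_k)$. The two parts of the Lyapunov function are
\[
V_k=\E\Big[\frac{F_k(x_k)-f(y)}{\tau_k}+\frac12\|p_k\|^2-\ip{p_k}{w_k}-\frac m2\|w_k\|^2\Big],\qquad H_k=\Ent(x_k,p_k).
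\]
For $k<N$, let $\ell_k$ be the affine minorant of $f$ given by Lemma~\ref{lem:smooth}(ii) for $F_k$ at $u_k$. Its slope is $g_k=\nabla F_k(u_k)$. Let $\ell_N$ be the tangent of $f$ at $x_N$, with slope $g_N=\nabla f(x_N)$. Finally, set
\[
B_k=\frac{\E[f(y)-\ell_k(y)]}{\tau_k}\ge0,\qquad \cE_k=d+\E\Big[\|p_k\|^2+\|w_k\|^2+\frac{\|\nabla F_k(x_k)\|^2}{\Lambda}+\frac{\|\Delta_k\|^2}{h}\Big].
\]
These expectations are finite, since there are finitely many steps and all gradients are Lipschitz.

\begin{theorem}\label{thm:lyap}
Assume~\eqref{eq:scaling}, and run~\eqref{eq:method} with a nearly Gaussian estimator. For $k<N$, let $T_k=mh\,\E\|p_k-w_k\|^2+\sqrt{2mh}\,\E\ip{Z_k}{\Delta_k}$. Then
\begin{align}
V_{k+1}-V_k&\le mhd-T_k-\frac m2\E\|\Delta_k\|^2-hB_k+Cm^{-4}h\cE_k,\label{eq:V}\\
H_{k+1}-H_k&\ge(m-1)hd-T_k-Cm^{-4}h\cE_k .\label{eq:H}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lyap}.
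\end{proof}

Subtracting~\eqref{eq:H} from~\eqref{eq:V} cancels $T_k$ and gives the discrete version of~\eqref{eq:formal}. Used alone, \eqref{eq:V} gives rough moment bounds, which are enough to control the error terms.

\begin{lemma}\label{lem:moments}
Under the same assumptions,
\[
V_0\le4d,\qquad \frac18\,\E\Big[\|p_N\|^2+\frac{\|g_N\|^2}{m}\Big]\le V_N\le Cm^2d,\qquad h\sum_{k<N}\cE_k\le Cm^4d .
\]
Furthermore, for all $k\le N$,
\[
\E\|y-x_k\|^2\le Cm^2\tau_k^2d,\qquad hB_k\le Cm^2d,\qquad h\,\E\|g_k\|^2\le m^Cd .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\section{Convexity limits the entropy of the output}\label{sec:entropy}

\subsection{An entropy bound}

If noise injected in some direction does not survive, then later gradients have compensated for it. Those gradients are approximate subgradients of $f$ at $y$, so $f$ has an approximate kink at $y$ in that direction. A convex function cannot have many such kinks while its slopes stay bounded. The next theorem turns this into a bound on the entropy of $y$. It does not refer to the method.

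\begin{theorem}\label{thm:entropy}
Let $f:\R^d\to\R$ be convex, and let $y$ be a random vector with $f(y)$ integrable. Let $K\ge2$, $0<h\le1$ and $\tau_k=\tau_0e^{-kh}$. For each $k<N$, let $A_k$ be a random vector, and let $Z_k\sim\cN(0,I)$ be independent of $A_k$. Let $\cL_k\le f$ be a random affine function with integrable coefficients and slope $G_k$. Assume that $\E\|y-\E y\|^2\le K\tau_0^2d$ and that, for all $k<N$,
\[
\E[f(y)-\cL_k(y)]\le K\tau_kd,\qquad \E\|G_k\|^2\le Kd,\qquad \E\|y-\E[y\mid A_k]\|^2\le K\tau_k^2d .
\]
Let $D_k=\E[G_kZ_k^\top\mid A_k]$. Then, for all numbers $\mu_k\in[0,K]$,
\[
\Ent(y)\le d\log\tau_N+h\sum_{k<N}\E\|I-\mu_kD_k\|_F^2+Cd\log(NK).
\]
\end{theorem}

\begin{proof}
Set $\rho=1/(NK^2)$.

\smallbreak\noindent\emph{Step 1: making the slopes monotone in $y$.}
Let $\cL_k^{A,z}=\E[\cL_k\mid A_k=A,Z_k=z]$, with slope $G_k(A,z)$. It is an affine minorant of $f$ for almost all $(A,z)$. Let $\bar\cL_k=\E[\cL_k\mid A_k]$, with slope $\bar G_k$. By the Cauchy--Schwarz inequality,
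\begin{equation}\label{eq:slack}
\E[f(y)-\bar\cL_k(y)]=\E[f(y)-\cL_k(y)]+\E\ip{G_k-\bar G_k}{y-\E[y\mid A_k]}\le2K\tau_kd .
\end{equation}
The objects $\bar\cL_k$, $\bar G_k$ and $D_k$ are functions of $A_k$. The conclusion involves only these functions and the separate laws of $y$ and of each $A_k$, so we may change the joint law. We couple $y$ with each $A_k$ so as to maximize $\E\ip{\bar G_k}{y}$, and take the $A_k$ conditionally independent given $y$. Inequality~\eqref{eq:slack} still bounds $\E[f(y)-\bar\cL_k(y)]$. By optimality, the law of $(y,\bar G_k)$ is now concentrated on a monotone subset of $\R^d\times\R^d$~\cite[Theorem 5.10]{villani}.

\smallbreak\noindent\emph{Step 2: one observation controls all the slopes.}
With an independent standard Gaussian vector $Z^\circ$ and an independent Brownian motion $\mathsf B$, define
\[
O=\sum_{j<N}\bar G_j+\rho^2Z^\circ,\qquad Y_s=sy+\mathsf B_s .
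\]
Let $\cG_s$ be generated by $O$ and $(Y_{s'})_{s'\le s}$. Let $\hat y_s$ and $\Gamma_s$ be the conditional mean and covariance of $y$ given $\cG_s$. Comparison with the estimator $Y_s/s$ gives $\E\Tr\Gamma_s\le d/s$.

For each $j$, we have $\E\ip{\bar G_j}{y-\hat y_s}=\frac12\E\ip{\bar G_j-\bar G_j'}{y-y'}\ge0$, where $(y',\bar G_j')$ is a conditionally independent copy of $(y,\bar G_j)$ given $\cG_s$. Since $O$ is $\cG_s$-measurable, these nonnegative numbers sum to $-\rho^2\E\ip{Z^\circ}{y-\hat y_s}\le\rho^2d/\sqrt s$. At the times $s_k=\rho^4/\tau_k^2$, we obtain
\begin{equation}\label{eq:cov}
\E\ip{\bar G_k}{y-\hat y_{s_k}}\le\tau_kd .
\end{equation}

\smallbreak\noindent\emph{Step 3: $D_k$ is nearly orthogonal to the conditional covariance.}
We use the filtering equation $d\hat y_s=\Gamma_s\,d\tilde{\mathsf B}_s$, where the innovation $\tilde{\mathsf B}$ is a Brownian motion for $(\cG_s)$~\cite{liptser,eldan}. Fix $k$, and set
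\[
Z^{\rm inn}=\frac{\tilde{\mathsf B}_{s_{k+1}}-\tilde{\mathsf B}_{s_k}}{\sqrt{s_{k+1}-s_k}},\qquad M_k=\E[y(Z^{\rm inn})^\top\mid\cG_{s_k}] .
\]
It\^o's isometry gives $\E[\int_{s_k}^{s_{k+1}}\Gamma_s\,ds\mid\cG_{s_k}]=\sqrt{s_{k+1}-s_k}\,M_k$.

Draw $(y',Z')$ from the conditional law of $(y,Z^{\rm inn})$ given $\cG_{s_k}$, conditionally independently of everything else. Let $\tilde Z=\rho Z'+\sqrt{1-\rho^2}\,Z''$, where $Z''$ is a new standard Gaussian vector. Then $\tilde Z$ is standard Gaussian and independent of $A_k$, so $\cL_k^{A_k,\tilde Z}(y')\le f(y')$ almost surely. We take expectations and use that $y'$ has the law of $y$. By~\eqref{eq:slack} and~\eqref{eq:cov},
\[
\E\ip{G_k(A_k,\tilde Z)-\bar G_k}{y'-\hat y_{s_k}}\le\E[f(y)-\bar\cL_k(y)]+\E\ip{\bar G_k}{y-\hat y_{s_k}}\le3K\tau_kd .
\]
Given $(A_k,\cG_{s_k})$, expand $G_k(A_k,\tilde Z)$ in Hermite polynomials of $\tilde Z$, and expand the conditional mean of $y'$ given $Z'$ in Hermite polynomials of $Z'$. Terms of degree $i$ are paired with weight $\rho^i$. The left-hand side is therefore at least
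\[
\rho\,\E\ip{D_k}{M_k}-\rho^2\sqrt{Kd}\sqrt{d/s_k}=\rho\,\E\ip{D_k}{M_k}-\sqrt K\tau_kd .
\]
Since $\sqrt{s_{k+1}-s_k}\le3\rho^2/\tau_k$, it follows that
\begin{equation}\label{eq:orth}
\E\Big\langle\E[D_k\mid\cG_{s_k}],\int_{s_k}^{s_{k+1}}\Gamma_s\,ds\Big\rangle\le12K\rho d .
\end{equation}

\smallbreak\noindent\emph{Step 4: summing over scales.}
We have $\Ent(y)\le\Ent(Y_{s_N}/s_N)=\mathrm I(y;Y_{s_N})+\frac d2\log(2\pi e/s_N)$. The identity $\frac{d}{ds}\mathrm I(y;Y_s\mid O)=\frac12\E\Tr\Gamma_s$ of~\cite{gsv} gives
\[
\mathrm I(y;Y_{s_N})\le\mathrm I(y;O)+\frac12\int_0^{s_N}\E\Tr\Gamma_s\,ds .
\]
The capacity of the Gaussian channel bounds $\mathrm I(y;O)$ by $\frac d2\log(1+N^2K/\rho^4)$. The integral over $[0,s_0]$ is at most $s_0K\tau_0^2d\le d$.

The filtering equation gives $\frac d{ds}(s\,\E\Tr\Gamma_s)=\E\Tr\Gamma_s-s\,\E\|\Gamma_s\|_F^2$, and $s\,\E\Tr\Gamma_s\in[0,d]$. Hence
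\[
\int_{s_0}^{s_N}\E\Tr\Gamma_s\,ds\le d+\int_{s_0}^{s_N}\E\big[2\Tr\Gamma_s-s\|\Gamma_s\|_F^2\big]ds .
\]
For every matrix $J$, we have $2\Tr\Gamma_s-s\|\Gamma_s\|_F^2\le\|J\|_F^2/s+2\ip{I-J}{\Gamma_s}$. On $[s_k,s_{k+1}]$, we take $J=I-\mu_k\E[D_k\mid\cG_{s_k}]$. Using $\log(s_{k+1}/s_k)=2h$, Jensen's inequality and~\eqref{eq:orth}, we get
\[
\frac12\int_{s_0}^{s_N}\E\Tr\Gamma_s\,ds\le\frac d2+h\sum_{k<N}\E\|I-\mu_kD_k\|_F^2+12NK^2\rho d .
\]
The last term equals $12d$. Finally, $\frac d2\log(2\pi e/s_N)\le d\log\tau_N+Cd\log(NK)$.
\end{proof}

\subsection{The variance does not accumulate across scales}

Lemma~\ref{lem:moments} gives $V_N\le Cm^2d$. The entropy bound improves this to order $d\log m$.

\begin{theorem}\label{thm:outer}
Let $f\in\mathcal F_{0,L}$ satisfy~\eqref{eq:scaling}, and run~\eqref{eq:method} with a nearly Gaussian estimator. There is a constant $C_0$, depending only on $q$, such that
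\[
\E\|\nabla f(x_N)\|^2\le C_0\,md\log m .
\]
\end{theorem}

\begin{proof}
We subtract~\eqref{eq:H} from~\eqref{eq:V}, sum over $k$, and use Lemma~\ref{lem:moments}:
\[
V_N\le H_N-H_0+d\log\frac{\tau_0}{\tau_N}-\frac m2\sum_{k<N}\E\|\Delta_k\|^2+Cd .
\]
The initialization gives $H_0\ge d\log\tau_0-\frac d2\log\Lambda$. For fixed $p_N$, the map $x_N\mapsto y$ is Lipschitz and multiplies distances by at least $3/4$, because $L\tau_N\le m$. Hence $H_N\le\Ent(p_N)+\Ent(y)+d\log\frac43$. Lemma~\ref{lem:moments} gives $\Ent(p_N)\le Cd\log m$. Therefore
\begin{equation}\label{eq:almost}
V_N\le\Ent(y)-d\log\tau_N-\frac m2\sum_{k<N}\E\|\Delta_k\|^2+C_qd\log m .
\end{equation}

Let $\omega_j=ch\tau_j$ for $j<N$, let $\omega_N=\tau_N/(4m)$, and let $\Omega_k=\sum_{j=k}^N\omega_j$. We apply Theorem~\ref{thm:entropy} with
\[
A_k=(x_k,p_k),\qquad \cL_k=\frac1{\Omega_k}\sum_{j=k}^N\omega_j\ell_j,\qquad \mu_k=\frac{\Omega_k}{\omega_k}\sqrt{\frac h{2m}} .
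\]
By Lemma~\ref{lem:moments}, its assumptions hold with $K=m^{C_q}$. We may also apply it with $\mu_k=0$. Writing $\mathcal J=h\sum_k\E\|I-\mu_kD_k\|_F^2$, we obtain
\begin{equation}\label{eq:Hy}
\Ent(y)-d\log\tau_N\le\min(\mathcal J,2md)+C_qd\log m\le(1-5/m)\mathcal J+C_qd\log m .
\end{equation}

It remains to compare $\mathcal J$ with the increments $\Delta_k$. By~\eqref{eq:z},
\[
y=z_k-\Omega_kG_k+\sum_{j=k}^{N-1}\omega_j\big(\sqrt{2m/h}\,(Z_j+e_j)-b_j\big).
\]
The terms $Z_j+e_j$ are centered given the past. Hence $\E[yZ_k^\top\mid\cH_k]=\omega_k\sqrt{2m/h}\,(I-\mu_kD_k+E_k)$, where
\[
E_k=\E\Big[\Big(e_k-\sqrt{\frac h{2m}}\sum_{j=k}^{N-1}\frac{\omega_j}{\omega_k}b_j\Big)Z_k^\top\,\Big|\,\cH_k\Big].
\]
Lemma~\ref{lem:moments} gives $\|b_j\|_{L^2}\le m^Ch\sqrt d$. By Bessel's inequality, $\E\|E_k\|_F^2\le(m^{-5}+m^C\sqrt h)^2d\le4m^{-10}d$.

We also have $\E[yZ_k^\top\mid\cH_k]=\tau_{k+1}\E[\Delta_kZ_k^\top\mid\cH_k]$. Bessel's inequality and $(mc)^2\ge1-4/m$ then give
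\[
\frac m2\E\|\Delta_k\|^2\ge h(mc)^2\,\E\|I-\mu_kD_k+E_k\|_F^2\ge h(1-5/m)\,\E\|I-\mu_kD_k\|_F^2-hm\,\E\|E_k\|_F^2 .
\]
Thus $\frac m2\sum_k\E\|\Delta_k\|^2\ge(1-5/m)\mathcal J-d$. Together with~\eqref{eq:almost} and~\eqref{eq:Hy}, this gives $V_N\le C_qd\log m$. We conclude with the lower bound on $V_N$ from Lemma~\ref{lem:moments}.
\end{proof}

\section{Oracle complexity}\label{sec:oracle}

\subsection{From noisy gradients to nearly Gaussian estimates}

The gradient of $F_k$ is a multiple of the mean of a strongly log-concave measure. A Langevin chain samples this measure, and the oracle noise can serve as part of the noise that the chain needs. The sample mean is nearly Gaussian, but its covariance depends on the point. We therefore add a correction that makes the covariance a multiple of the identity. The correction is computed from covariance-vector products, so its oracle cost does not depend on $d$.

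\begin{lemma}\label{lem:est}
Let $\Theta=1$ under (G), and let $\Theta=\chi d^{3/2}$ under (D). For $f\in\mathcal F_{0,L}$, there is a nearly Gaussian estimator for which each estimate uses at most
\[
C_q\,\frac{\sigma^2}{d}\,\frac{h\log m}{m}+\Theta\,m^{C_q}(1+L\lambda_0)
\]
oracle calls.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

\begin{remark}
Momentum plays a specific role in this construction. The inner chain has to be much colder than the outer flow, so that $\delta_k$ is negligible. For a given noise level, this makes the condition number $\Lambda$ much larger than $1/h$. Gradient descent would be unstable in that regime, whereas~\eqref{eq:method} tolerates it.
\end{remark}

\subsection{One logarithm is almost sufficient}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let $f\in\mathcal F_{0,L}$ satisfy~\eqref{eq:init}, with $\kappa=LR/\eps\ge32$, and let the noise satisfy (G) or (D). A randomized method returns $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\eps^2$ after at most
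\[
C_1\frac{\sigma^2}{\eps^2}\log\kappa\,(\log\log\kappa)^2+C_1\Theta\,\kappa(\log\kappa)^{C_1}
\]
oracle calls, where $\Theta=1$ under (G) and $\Theta=\chi d^{3/2}$ under (D).
\end{theorem}

\begin{proof}
Increase $m_0$ if necessary, so that $C_0m\log m\le\Lambda$ for all $m\ge m_0$. Take $m=\max(m_0,\lceil\log(1+\kappa)\rceil)$ and $s=\eps/\sqrt{C_0md\log m}$. We run~\eqref{eq:method} on $f/s$, which has smoothness constant $L/s$ and noise level $\sigma/s$. Condition~\eqref{eq:scaling} holds, because
\[
\frac Ls\lambda_0=\kappa\sqrt{\frac{C_0m\log m}{\Lambda}}\le\kappa,\qquad \frac{\eps R}{s}=R\sqrt{C_0md\log m}\le R\sqrt{\Lambda d}=\tau_0d .
\]
Theorem~\ref{thm:outer} gives $\E\|\nabla f(x_N)\|^2\le s^2C_0md\log m=\eps^2$. By Lemma~\ref{lem:est}, the $N=2m/h$ estimates use at most
\[
C_q\frac{\sigma^2}{ds^2}\log m+\Theta m^{C_q}\kappa\le C_q\frac{\sigma^2}{\eps^2}m(\log m)^2+\Theta m^{C_q}\kappa
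\]
calls. Since $q$ and $m_0$ are absolute constants, this is the claimed bound.
\end{proof}

In continuous time, the second term disappears, even for a state-dependent covariance.

\begin{corollary}
Let $f$ and $\kappa$ be as in Theorem~\ref{thm:main}. Suppose that a method chooses $X_t$ and observes $\nabla f(X_t)\,dt+\Sigma(X_t)^{1/2}dB_t$, where $\Sigma(x)\preccurlyeq\frac{\sigma^2}{d}I$ and $\sigma>0$. Then~\eqref{eq:problem} can be solved in time $2C_1\frac{\sigma^2}{\eps^2}\log\kappa\,(\log\log\kappa)^2$.
\end{corollary}
\begin{proof}
Holding the query fixed for a time $t$ simulates one call under (D), with $\chi=3$ and with $\sigma^2/t$ in place of $\sigma^2$. Multiply the bound of Theorem~\ref{thm:main} by $t$, and take $t$ small.
\end{proof}

\subsection{One logarithm is necessary}

The next bound adapts the binary search argument of~\cite{foster} to Gaussian noise in any dimension.

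\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $\kappa\ge32$. Suppose that a randomized method makes $n$ calls under (G), and guarantees $\E\|\nabla f(\hat x)\|\le\eps$ for every $f\in\mathcal F_{0,L}$ that has a minimizer within distance $R$ of $x_{\rm in}$. Then $n\ge\frac{\sigma^2}{4\eps^2}\log\frac\kappa{16}$.
\end{theorem}
\begin{proof}
Let $x_\star$ be uniform in the ball of radius $R/2$ around $x_{\rm in}$. Let $f(x)=\phi(\|x-x_\star\|)$, where $\phi'(t)=\min(Lt,2\eps)$. The guarantee implies that $\|\hat x-x_\star\|<2\eps/L$ with probability at least $1/2$. If $\hat x$ were independent of $x_\star$, this probability would be at most $(4/\kappa)^d$. The data processing inequality gives
\[
\mathrm I(x_\star;\hat x)\ge\frac d2\log\frac\kappa4-\log2\ge\frac d2\log\frac\kappa{16}.
\]
Since $\|\nabla f\|\le2\eps$, the law of each answer has relative entropy at most $2\eps^2d/\sigma^2$ with respect to pure noise. The chain rule gives $\mathrm I(x_\star;\hat x)\le2n\eps^2d/\sigma^2$.
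\end{proof}

In fixed dimension, no assumption on the shape of the covariance is needed to determine the dependence on $\eps$.

\begin{corollary}
Fix $d$, $L$, $R$ and $\nu>0$. Consider all $f\in\mathcal F_{0,L}$ with a minimizer within distance $R$ of $x_{\rm in}$, and all centered noise with $\E\|\xi\|^4\le\nu^4$. The worst-case oracle complexity of~\eqref{eq:problem} is $\eps^{-2}(\log(1/\eps))^{1+o(1)}$ as $\eps\to0$.
\end{corollary}
\begin{proof}
Such noise satisfies (D) with $\sigma^2=d\nu^2$ and $\chi=1$. The class contains (G) with $\sigma^4=\nu^4/3$.
\end{proof}

\section{Conclusion and future work}

We have added an entropy to a quadratic Lyapunov function centered near the final iterate. For isotropic Gaussian noise, the resulting function does not accumulate variance from one length scale to the next. Under an isotropic bound on the covariance and a fourth moment bound, this determines the leading term in the complexity of making the gradient small, up to a factor $(\log\log\kappa)^2$.

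Several questions remain. One factor $\log\log\kappa$ comes from the entropy estimates and the other from the burn-in of the inner chain, and we do not know whether either is necessary. The second term in Theorem~\ref{thm:main} is nearly linear in $\kappa$, whereas the deterministic complexity is of order $\sqrt\kappa$. The method of~\cite{foster} is therefore better when the noise is small, and an accelerated inner sampler might remove this limitation. For a general bound $\Sigma(x)\preccurlyeq\Sigma$, our leading term involves $d\,\lambda_{\max}(\Sigma)$ rather than $\Tr\,\Sigma$. Finally, the inequalities in Section~\ref{sec:formal} are quadratic in $(P_t,w_t,K_t)$, which suggests searching for entropic Lyapunov functions by semidefinite programming, as~\cite{mtb} do for quadratic ones.

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu, \emph{How to make the gradients small stochastically: even faster convex and nonconvex SGD}, NeurIPS, 2018.
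\bibitem{ads} F. Areces, J. C. Duchi and M. Sommers, \emph{Random tilts to find stationary points in stochastic convex optimization}, arXiv:2609.17798, 2026.
\bibitem{bonis} T. Bonis, \emph{Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem}, Probab. Theory Related Fields, 178 (2020).
\bibitem{bourabee} N. Bou-Rabee and M. Marsden, \emph{Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration}, Ann. Appl. Probab., 35 (2025).
\bibitem{bl} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal., 22 (1976).
\bibitem{entropysgd} P. Chaudhari et al., \emph{Entropy-SGD: biasing gradient descent into wide valleys}, ICLR, 2017.
\bibitem{chenluo} L. Chen and L. Luo, \emph{Near-optimal algorithms for making the gradient small in stochastic minimax optimization}, J. Mach. Learn. Res., 25 (2024).
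\bibitem{sghmc} T. Chen, E. Fox and C. Guestrin, \emph{Stochastic gradient Hamiltonian Monte Carlo}, ICML, 2014.
\bibitem{cfp} T. Courtade, M. Fathi and A. Pananjady, \emph{Existence of Stein kernels under a spectral gap, and discrepancy bounds}, Ann. Inst. Henri Poincar\'e Probab. Stat., 55 (2019).
\bibitem{dt} Y. Drori and M. Teboulle, \emph{Performance of first-order methods for smooth convex minimization: a novel approach}, Math. Program., 145 (2014).
\bibitem{dmm} A. Durmus, S. Majewski and B. Miasojedow, \emph{Analysis of Langevin Monte Carlo via convex optimization}, J. Mach. Learn. Res., 20 (2019).
\bibitem{eldan} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal., 23 (2013).
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth, \emph{The complexity of making the gradient small in stochastic convex optimization}, COLT, 2019.
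\bibitem{grimmershen} B. Grimmer and Q. Shen, \emph{Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization}, arXiv:2610.42048, 2026.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory, 51 (2005).
\bibitem{jilanzhu} Y. Ji, G. Lan and J. Zhu, \emph{Computation of strong solutions to stochastic variational inequalities}, arXiv:2609.04188, 2026.
\bibitem{jko} R. Jordan, D. Kinderlehrer and F. Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal., 29 (1998).
\bibitem{kimfessler} D. Kim and J. A. Fessler, \emph{Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions}, J. Optim. Theory Appl., 188 (2021).
\bibitem{leekim} S. Lee and D. Kim, \emph{Accelerated algorithms for stochastic monotone inclusions with fixed queries}, arXiv:2609.35631, 2026.
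\bibitem{liptser} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.
\bibitem{mtb} C. Moucer, A. Taylor and F. Bach, \emph{A systematic approach to Lyapunov analyses of continuous-time models in convex optimization}, SIAM J. Optim., 33 (2023); arXiv:2205.12772.
\bibitem{perelman} G. Perelman, \emph{The entropy formula for the Ricci flow and its geometric applications}, arXiv:math/0211159, 2002.
\bibitem{rubbens} A. Rubbens, S. Colla and J. M. Hendrickx, \emph{Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization}, arXiv:2507.05466, 2025.
\bibitem{suh} J. J. Suh, G. Roh and E. K. Ryu, \emph{Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems}, ICML, 2022.
\bibitem{taylorbach} A. Taylor and F. Bach, \emph{Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions}, COLT, 2019.
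\bibitem{villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\appendix

\section{Proofs for the Lyapunov analysis}

\subsection{Proof for Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\pi$ be the probability measure with density proportional to $\exp(-f(x+rz)/\theta-\|z\|^2/2)$, and let $a$ and $Q$ be its mean and covariance. Differentiating~\eqref{eq:F} gives
\begin{equation}\label{eq:gradF}
\nabla F(x)=-\sqrt{\theta/\lambda}\,a,\qquad \nabla^2F(x)=(I-Q)/\lambda .
\end{equation}
The measure $\pi$ is $1$-strongly log-concave, so its Poincar\'e constant is at most $1$~\cite{bl}. Hence $0\preccurlyeq Q\preccurlyeq I$ and $F\in\mathcal F_{0,1/\lambda}$. We use the Gibbs variational formula, whose minimizer is $\pi$:
\[
F(x)=\min_{\pi'}\big\{\E_{z\sim\pi'}f(x+rz)+\theta\,\KL(\pi'\,\|\,\cN(0,I))\big\}.
\]

(i) For the lower bound, replace $f$ by its tangent at $y$ in~\eqref{eq:F}. For the upper bound, take $\pi'=\cN(\frac{y-x}{r},\frac{1}{1+L\lambda}I)$ and use the smoothness of $f$.

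(ii) Let $g=\nabla F(x)$. By convexity and (i),
\[
F(x)+\ip{g}{y+\lambda g-x}\le F(y+\lambda g)\le f(y)+\tfrac\lambda2\|g\|^2+\delta .
\]

(iii) Let $z\sim\pi$, and use the law of $z^+=z+(t-1)a$ in the formula for $F^+$. The point $x+\frac rtz^+$ is a convex combination of $x+rz$ and its mean, so $\E f(x+\frac rtz^+)\le\E f(x+rz)$. Write $\KL(\pi\,\|\,\cN(0,I))=k_0+\frac12\|a\|^2$, where $k_0\ge0$ is the relative entropy of the centered measure. The relative entropy for $z^+$ is $k_0+\frac{t^2}2\|a\|^2$. Therefore $F^+(x)-F(x)\le(t-1)\frac\theta2\|a\|^2$, and $\theta\|a\|^2=\lambda\|\nabla F(x)\|^2$. \qed

\subsection{Proof for Theorem~\ref{thm:lyap}}\label{app:lyap}

We drop the index $k$, and use the superscript $+$ for $k+1$. Recall that $g=\nabla F(u)$, and let $\bar g=\nabla F(x)$. A random vector is $\cO(h^s)$ if its $L^2$ norm is at most $m^Ch^s\cE^{1/2}$. A number is $\cO(h^s)$ if its absolute value is at most $m^Ch^s\cE$. By the definition of $\cE$,
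\[
p=\cO(1),\qquad w=\cO(1),\qquad \bar g=\cO(h^{-1/2}),\qquad \Delta=\cO(h^{1/2}).
\]
Since $h\tau/\lambda=m^{31}$, the gradient of $F$ at any point $x+\tau\,\cO(h)$ is $\bar g+\cO(1)$. In particular, $g=\bar g+\cO(1)$.

Let $\zeta=\sqrt{2mh}\,(Z+e)$. This vector is centered given $(\cH_k,U)$, and $\Delta$ is centered given $\cH_k$. From~\eqref{eq:method} and Definition~\ref{def:est},
\begin{equation}\label{eq:exp}
\begin{aligned}
p'&=p-hg+\zeta+\cO(h^{3/2}), & x^+&=x+h\tau p+(1-U)h\tau(p'-p),\\
p^+&=p'-(m+1)hp+\cO(h^{3/2}),\qquad & w^+&=w+h(w-p)+\Delta+\cO(h^{3/2}).
\end{aligned}
\end{equation}
We also note that $\E\ip{g}{\Delta}=\E\ip{g-\bar g}{\Delta}=\cO(h^{1/2})$.

\smallbreak\noindent\emph{Energy.}
Since $U$ is uniform, $\E[F(x+h\tau p)-F(x)]=h\tau\,\E\ip gp$. On the segment from $x+h\tau p$ to $x^+$, the gradient is $\bar g+\cO(1)$. Moreover, $p'-p=-h\bar g+\zeta+\cO(h)$. Hence
\begin{align*}
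\E\frac{F(x^+)-F(x)}{\tau}&=h\E\ip gp-\frac{h^2}2\E\|\bar g\|^2+\cO(h^{3/2}),\\
\E\frac{\|p^+\|^2-\|p\|^2}{2}&=-h\E\ip gp+\frac{h^2}2\E\|\bar g\|^2+\frac12\E\|\zeta\|^2-(m+1)h\E\|p\|^2+\cO(h^{3/2}).
\end{align*}

\smallbreak\noindent\emph{Change of scale.}
Lemma~\ref{lem:smooth}(iii) with $t=e^h$ gives
\[
\frac{F^+(x^+)-f(y)}{\tau^+}-\frac{F(x^+)-f(y)}{\tau}\le(e^h-1)\,\frac{F(x^+)+e^h\frac\lambda2\|\nabla F(x^+)\|^2-f(y)}{\tau}.
\]
Up to $\cO(h^{1/2})$, the last fraction has expectation
\[
\E\frac{F(u)+\frac\lambda2\|g\|^2-f(y)}{\tau}=\frac\delta\tau-B-\E\ip{g}{w+e^{-h}\Delta-Uhp}=\frac\delta\tau-B-\E\ip gw+\cO(h^{1/2}).
\]
Since $B\ge0$, the change of scale contributes at most $2h\delta/\tau-hB-h\E\ip gw+\cO(h^{3/2})$.

\smallbreak\noindent\emph{Terms involving $w$.}
By~\eqref{eq:exp},
\begin{align*}
\E[\ip{p^+}{w^+}-\ip pw]&=-h\E\ip gw-mh\E\ip pw-h\E\|p\|^2+\E\ip\zeta\Delta+\cO(h^{3/2}),\\
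\E\frac{\|w^+\|^2-\|w\|^2}{2}&=h\E\ip{w}{w-p}+\frac12\E\|\Delta\|^2+\cO(h^{3/2}).
\end{align*}
When we add these contributions, all terms in $g$ and $\bar g$ cancel:
\[
V^+-V\le\frac12\E\|\zeta\|^2-mh\E\|p-w\|^2-\E\ip\zeta\Delta-\frac m2\E\|\Delta\|^2-hB+\frac{2h\delta}\tau+\cO(h^{3/2}).
\]
Replacing $\zeta$ by $\sqrt{2mh}\,Z$ changes the right-hand side by at most $Cm^{-4}h\cE$. The last two terms obey the same bound. This proves~\eqref{eq:V}.

\smallbreak\noindent\emph{Entropy.}
Suppose that $H$ is finite, as it is for $k=0$. Given $U$, the map $(x,p)\mapsto(u,p)$ preserves volume. The map $(u,p')\mapsto(x^+,p^+)$ multiplies volume by $e^{-(m+1)hd}$. Conditioning decreases entropy, so
\[
H^+-H\ge-(m+1)hd+\Ent(p'\mid u,U)-\Ent(p\mid u,U).
\]
Given $(u,U)$, the pair $(Z,\hat g)$ is independent of $p$. Hence $\Ent(p'\mid u,U,Z)\ge\Ent(p'\mid u,U,Z,\hat g)=\Ent(p\mid u,U)$. Since $Z$ is independent of $(u,U)$, the difference of conditional entropies above is at least $\mathrm I(Z;(p',u,U))$.

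By the Donsker--Varadhan inequality, this mutual information is at least $\E\ip vZ-\frac12\E\|v\|^2$ for every square-integrable function $v$ of $(p',u,U)$. The vector $v=\sqrt{2mh}\,(p^+-w^+)$ is such a function, because $w^+$ is a function of $(x^+,p^+)$. By~\eqref{eq:exp},
\begin{align*}
\E\ip vZ&=2mh\,(d+\E\ip eZ)-\sqrt{2mh}\,\E\ip Z\Delta+\cO(h^2),\\
\tfrac12\E\|v\|^2&=mh\E\|p-w\|^2+\cO(h^{3/2}).
\end{align*}
This proves~\eqref{eq:H}. The entropy $H^+$ is also bounded above, since second moments are finite, so the argument applies at every step. \qed

\subsection{Proof for Lemma~\ref{lem:moments}}\label{app:moments}

\emph{Initial and final values.}
We have $\E\|x_0-\bar x\|^2\le2R^2=2d\lambda_0\tau_0$. Lemma~\ref{lem:smooth}(i) and~\eqref{eq:scaling} then give $\E F_0(x_0)-\inf f\le3\tau_0d$. The quadratic part of $V_0$ is at most $\E\|p_0\|^2=d$. Thus $V_0\le4d$.

At the last step, $w_N=cp_N-g_N/(4m)$. By Lemma~\ref{lem:smooth}(i), smoothness and $L\tau_N\le m$,
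\[
\frac{F_N(x_N)-f(y)}{\tau_N}\ge-\frac{\|g_N\|^2}{2\Lambda}-\ip{g_N}{w_N}-\frac m2\|w_N\|^2 .
\]
Substituting $w_N$ and using $c\le1/m$, we get
\[
V_N\ge\Big(\frac3{16}-\frac C{\sqrt m}\Big)\frac{\E\|g_N\|^2}{m}+\Big(\frac12-\frac C{\sqrt m}\Big)\E\|p_N\|^2 .
\]
This gives the stated lower bound on $V_N$.

\smallbreak\noindent\emph{Bounds in terms of the total error.}
Let $\bar\cE=h\sum_{k<N}\cE_k$ and $S=m^2d+m^{-4}\bar\cE$. We have $-\sqrt{2mh}\,\E\ip{Z_k}{\Delta_k}\le\frac m4\E\|\Delta_k\|^2+2hd$. Summing~\eqref{eq:V} gives, for every $j\le N$,
\[
V_j+\sum_{k<j}\Big(hB_k+mh\E\|p_k-w_k\|^2+\frac m4\E\|\Delta_k\|^2\Big)\le CS .
\]
In particular, $V_j\le CS$. Since $V_N\ge0$, the full sum is also at most $CS$. The lower bound on $V_N$ gives $\E\|w_N\|^2\le CS/m$ and $\E\|g_N\|^2\le CmS$. As $\|\nabla f(y)-g_N\|\le m\|w_N\|$, we also have $\E\|\nabla f(y)\|^2\le CmS$, and smoothness gives $B_N\le CS$.

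Conditioning the last identity of~\eqref{eq:exp} on $\cH_k$ gives
\[
\|w_k\|_{L^2}\le\|w_{k+1}\|_{L^2}+h\|p_k-w_k\|_{L^2}+m^Ch^{3/2}\cE_k^{1/2}.
\]
We sum this inequality and apply Cauchy--Schwarz with $Nh=2m$. This gives $\E\|w_k\|^2\le CS+m^Ch\bar\cE\le CS$. By orthogonality of martingale increments,
\[
\E\|y-x_k\|^2\le\tau_k^2\Big(\E\|w_k\|^2+\sum_{j\ge k}\E\|\Delta_j\|^2\Big)\le CS\tau_k^2 .
\]

Let $\bar g=\nabla F_k(x_k)$. Smoothness gives $F_k(x_k-\lambda_k\bar g)\le F_k(x_k)-\frac{\lambda_k}2\|\bar g\|^2$. We bound the left-hand side from below by Lemma~\ref{lem:smooth}(i), and obtain
\[
\frac{\lambda_k}4\|\bar g\|^2\le F_k(x_k)-f(y)+\ip{\nabla f(y)}{y-x_k}+\frac{3\lambda_k}2\|\nabla f(y)\|^2 .
\]
Moreover, $\E[F_k(x_k)-f(y)]/\tau_k\le V_k+\frac{m+1}2\E\|w_k\|^2\le CmS$. Hence $\E\|\bar g\|^2/\Lambda\le CmS$.

\smallbreak\noindent\emph{Closing the estimate.}
These bounds give $\bar\cE\le Cm^2S=Cm^4d+Cm^{-2}\bar\cE$. For $m\ge m_0$, it follows that $\bar\cE\le Cm^4d$ and $S\le Cm^2d$. Finally, $\|g_k-\bar g\|\le m^{31}\|p_k\|$ and $h\E\|p_k\|^2\le\bar\cE$ for $k<N$, so $h\E\|g_k\|^2\le m^Cd$. \qed

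\section{Proof for Lemma~\ref{lem:est}}\label{app:est}

Fix $(k,u)$ and drop the index $k$. Let $n=2m^{25}$, so that $\theta/\lambda=nm/h$. For $v\in\R^d$, let $\pi_v$ have density proportional to $e^{-\Phi_v}$, where
\[
\Phi_v(z)=f(u+rz)/\theta-\ip vz+\tfrac12\|z\|^2 .
\]
Let $a(v)$ be its mean and $Q(v)=\nabla a(v)$ its covariance, and write $Q=Q(0)$. By~\eqref{eq:gradF}, $\nabla F(u)=-\sqrt{nm/h}\,a(0)$.

Each $\pi_v$ has Poincar\'e constant at most $1$. Thus $0\preccurlyeq Q(v)\preccurlyeq I$, and $a$ is $1$-Lipschitz. Synchronous coupling of Langevin diffusions also gives $W_2(\pi_v,\pi_{v'})\le\|v-v'\|$. For a symmetric matrix $S$, the gradient of $v\mapsto\ip S{Q(v)}$ is the covariance under $\pi_v$ between $z$ and $\ip{z-a(v)}{S(z-a(v))}$. By the Poincar\'e inequality, the second variable has variance at most $4\|S\|_F^2$. Therefore
\begin{equation}\label{eq:third}
\|\nabla_v\ip S{Q(v)}\|\le2\|S\|_F,\qquad \|Q(v)-Q\|_F\le2\|v\| .
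\end{equation}

\subsection{The estimator with exact samples}

Let $\rho=m^{-6}$ and $v_0\sim\cN(0,I)$. For $j=0,\dots,m-1$, draw $m^{24}$ samples from $\pi_{\rho v_j}$ and $m^{24}$ samples from $\pi_0$. Let $v_{j+1}$ be the first sample mean minus the second, divided by $\rho$. Write $\sqrt{2-t}=\sum_jc_jt^j$, where $|c_j|\le\sqrt2\,2^{-j}$. Let $\bar z$ be the mean of $n$ new samples from $\pi_0$, and let $\iota$ be an independent uniform sign. The estimator is
\begin{equation}\label{eq:estimator}
\hat g=-\sqrt{m/h}\,\Big(\sqrt n\,\bar z+\iota\sum_{j=0}^mc_jv_j\Big).
\end{equation}
It uses $2n$ samples and has mean $\nabla F(u)$.

We first show that $v_j$ is close to $Q^jv_0$. Let $\phi(v)=(a(\rho v)-a(0))/\rho-Qv$, and let $v\sim\cN(0,S)$ with $S\preccurlyeq I$. By the Gaussian Poincar\'e inequality and~\eqref{eq:third},
\[
\E\|\phi(v)-\E\phi(v)\|^2\le\E\|Q(\rho v)-Q\|_F^2\le4\rho^2d .
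\]
By the heat equation, $\E\phi(v)=\frac\rho2\int_0^1\E\big[(\nabla\ip S{Q(\cdot)})(\rho\sqrt t\,v)\big]dt$, which has norm at most $\rho\sqrt d$. Thus $\|\phi(v)\|_{L^2}\le\rho\sqrt{5d}$. The sampling error in $v_{j+1}$ has $L^2$ norm at most $\rho\sqrt{2d}$. We apply the bound on $\phi$ with $v=Q^jv_0$ and use that $a$ is $1$-Lipschitz. By induction, $\|v_j-Q^jv_0\|_{L^2}\le4j\rho\sqrt d$. Hence
\begin{equation}\label{eq:sqrt}
\Big\|\sum_{j=0}^mc_jv_j-(2I-Q)^{1/2}v_0\Big\|_{L^2}\le\sqrt{2d}\,(8\rho+2^{-m}).
\end{equation}

We next use the central limit theorem of~\cite[Theorem 4.1]{cfp}. It states that the normalized sum of $n$ independent centered isotropic vectors with Poincar\'e constant $C_P$ is within squared $W_2$ distance $d(C_P-1)/n$ of $\cN(0,I)$. The vector
\[
\tfrac1{\sqrt2}\big(\sqrt n\,(\bar z-a(0))+\iota(2I-Q)^{1/2}v_0\big)
\]
has the law of such a sum, with $C_P\le3/2$. We couple it optimally with $Z\sim\cN(0,I)$. With~\eqref{eq:sqrt}, this gives $\hat g=\nabla F(u)-\sqrt{2m/h}\,(Z+e)$ with $\|e\|_{L^2}\le m^{-5}\sqrt d$. Since $\hat g$ is unbiased, $\E e=0$.

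\subsection{Sampling with the oracle}

The potential $\Phi_v$ is $1$-strongly convex and $L'$-smooth, with $L'=1+L\lambda$. Consider the Langevin chain
\begin{equation}\label{eq:ula}
z\leftarrow z-\gamma\nabla\Phi_v(z)+\sqrt{2\gamma}\,Z',\qquad Z'\sim\cN(0,I),
\end{equation}
started at $0$. For $\gamma\le1/L'$, its squared $W_2$ distance to $\pi_v$ after $J$ steps is at most $(1-\gamma)^J$ times the initial one, plus $2\gamma L'd$~\cite[Theorem 9]{dmm}. We take $\gamma=h^4/L'$ and $J=\lceil4\gamma^{-1}\log(1/h)\rceil$. The output law $\tilde\pi_v$ then satisfies
\begin{equation}\label{eq:w2}
W_2(\tilde\pi_v,\pi_v)\le Ch^2\big(\sqrt d+\|a(0)\|+\|v\|\big).
\end{equation}

Under (G), we average $n_1=\lceil\gamma\frac\lambda\theta\frac{\sigma^2}d\rceil$ oracle calls per step. Their noise contributes a Gaussian vector with covariance at most $\gamma I$ to~\eqref{eq:ula}. We add an independent Gaussian vector to reach $2\gamma I$, so the chain is simulated exactly.

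Under (D), we increase $n_1$ by $\lceil C\chi d^{3/2}h^{-4}\rceil$. Let $\xi_i'=\sqrt d\,\xi_i/\sigma$ be the normalized noise vectors, with covariance $S\preccurlyeq I$. We estimate $S$ from the differences of $n_1$ further pairs of calls, and project the estimate onto $\{0\preccurlyeq S'\preccurlyeq I\}$. The result $\hat S$ satisfies $\E\|\hat S-S\|_F^2\le C\chi d^2/n_1$. We add Gaussian noise to the averaged gradient, so that its error becomes $\sigma\sqrt{2/(dn_1)}\,X$, where
\[
X=\frac1{\sqrt2}\Big(\frac1{\sqrt{n_1}}\sum_{i\le n_1}\xi_i'+(2I-\hat S)^{1/2}Z''\Big),\qquad Z''\sim\cN(0,I).
\]
Replacing $\hat S$ by $S$ changes $X$ by at most $(\E\|\hat S-S\|_F^2)^{1/2}$ in $L^2$. After this replacement, $X$ has the law of a normalized sum of $n_1$ i.i.d.\ centered isotropic vectors $X_i$ with $\E\|X_i\|^4\le C\chi d^2$. By~\cite[Theorem 1]{bonis}, such a sum is within squared $W_2$ distance $C\sqrt d\,\E\|X_1\|^4/n_1$ of $\cN(0,I)$. Hence $X=Z'+e'$, with $Z'$ standard Gaussian, $\E e'=0$ and $\E\|e'\|^2\le h^4d$.

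We complete the variance to $2\gamma I$ as before. The simulated chain is then~\eqref{eq:ula} with a conditionally centered perturbation of second moment at most $2\gamma h^4d$ at each step. The gradient step contracts distances by the factor $1-\gamma$. The simulated and exact chains therefore stay within squared $L^2$ distance $2h^4d$, and~\eqref{eq:w2} still holds.

\subsection{The estimator with approximate samples}

We compute~\eqref{eq:estimator} with $\tilde\pi_v$ in place of $\pi_v$. Let $\tilde v_j$ be the resulting vectors, with $\tilde v_0=v_0$. At each stage, we couple every approximate sample optimally with the corresponding exact one. Let $\epsilon_j=\|\tilde v_j-v_j\|_{L^2}$. By~\eqref{eq:w2}, the bound $W_2(\pi_v,\pi_{v'})\le\|v-v'\|$ and $\|v_j\|_{L^2}\le2\sqrt d$,
\[
\epsilon_{j+1}\le(1+Ch^2)\epsilon_j+Ch^2\rho^{-1}\big(\sqrt d+\|a(0)\|\big).
\]
Thus $\epsilon_j\le Cm^7h^2(\sqrt d+\|a(0)\|)$ for $j\le m$, and the error in $\bar z$ obeys the same bound. The difference $b$ between the two estimators satisfies
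\[
\|b\|_{L^2}\le Cm^7h^2\big(\sqrt{nmd/h}+\|\nabla F(u)\|\big)\le h\big(\sqrt d+\sqrt h\,\|\nabla F(u)\|\big).
\]
The estimator is therefore nearly Gaussian.

It uses at most $2n\cdot J\cdot3n_1$ oracle calls. We have $\lambda/\theta=h/(nm)$, $J\gamma\le C_q\log m$ and $J\le m^{C_q}(1+L\lambda_0)$. These give the bound in Lemma~\ref{lem:est}. \qed

\end{document}
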